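\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Weighted Holm Procedures: Direct Proofs of Dominance and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When hypotheses are given unequal weights, Holm's step-down method can take them in the order of their weighted $p$-values or in the order of their raw $p$-values. The first choice gives the weighted Holm procedure (WHP), and the second gives the weighted alternative Holm procedure (WAP). Li and Guo (2026) proved that WHP makes every rejection that WAP makes, by identifying each with a closed testing procedure. We prove this theorem from the definitions with one inequality, applied to the set of hypotheses that WHP retains. The proof covers every testing order and also gives the comparison of adjusted $p$-values. We then give a short proof of their second theorem, that raising any critical value of WHP destroys control of the familywise error rate (FWER). It uses one uniform point on a circle. The same construction shows that the critical values of WAP cannot be raised either, without the restriction on the weights that was previously imposed.
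\end{abstract}

\noindent\textbf{KEY WORDS:} weighted Holm procedures; step-down testing; dominance; optimality; FWER.

\section{Introduction}

A trial with several endpoints rarely values them all equally, and weights are the usual way to build these priorities into a multiple testing procedure. \citet{holm1979} proposed a weighted step-down method, WHP, that sorts the hypotheses by weighted $p$-value. \citet{bh1997} proposed a variant, WAP, that sorts them by raw $p$-value; see \citet{tamhane2008} for both methods and their step-up counterparts. The main theorem of \citet[Theorem~3.1]{li2026} settles which is more powerful: whatever the data, each rejection of WAP is a rejection of WHP.

Li and Guo give two arguments for this theorem. The first represents each method as a closed testing procedure \citep{marcus1976} and compares the local tests of all $2^m-1$ intersections of the $m$ hypotheses. The comparison is brief, but it depends on two representation results, of which the one for WHP is due to \citet{westfall2001}. The second argument compares adjusted $p$-values, using the permutation between the two rankings and an auxiliary sequence of ranks. One can also reach the theorem through general results on monotone weighted Bonferroni tests \citep{hommel2007,bretz2009}, through the induction behind the sequential rejection principle \citep{goeman2010}, or through the comparison of ordered-prefix selection with closed testing in \citet{guo2026}. On each of these routes, WHP must first be identified with a procedure defined in another way.

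Our proof needs no such identification. We look at the set of hypotheses left when WHP stops, and observe that no testing order can make a first rejection in that set. The device of examining the first member of a set to be tested is Holm's. He applied it to the true null hypotheses to prove FWER control; see also \citet[proof of Theorem~2.2]{lehmann2005}. Li and Guo use the same monotonicity of weight sums inside their representation results. What we add is the choice of set, which allows a single application of the device to prove the whole theorem.

The other theorem of \citet[Theorem~6.1]{li2026} says that the critical values of WHP cannot be raised, extending the unweighted results of \citet[Theorem~2.3]{lehmann2005} and \citet{gordon2008}. Li and Guo prove it with a mixture distribution. They use a second mixture to compare WHP with other step-down methods, and a further case analysis to treat WAP when $\min_i w_i/\max_i w_i\ge\alpha$. We obtain all three statements from one formula for the FWER, and the condition on the weights disappears. Like Lehmann and Romano and like Li and Guo, we set the false null $p$-values to zero and make the small values of the true null $p$-values occur on disjoint events, as in the maximal dependence of \citet{lai1976}. We arrange this by shifting one uniform variable modulo one, a familiar tool in simulation \citep{fishman1983}.

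Section~\ref{prem} fixes notation. Section~\ref{power} states and proves the main theorem, and Section~\ref{adjs} applies it to adjusted $p$-values. Section~\ref{optimality} treats optimality, and Section~\ref{concl} summarizes. The proofs for Sections~\ref{adjs} and~\ref{optimality} are in Section~\ref{proofs}. No proof relies on a cited result.

\section{Preliminaries}\label{prem}

We describe both procedures by a common stopping rule, so that they differ only in the order of testing.

\subsection{Basic notation}

Let $M=\{1,\ldots,m\}$. For $i\in M$, hypothesis $H_i$ has a $p$-value $P_i\in[0,1]$ and a fixed weight $w_i>0$. Write
\[
\tilde P_i=\frac{P_i}{w_i},\qquad w(I)=\sum_{i\in I}w_i\quad (I\subseteq M).
\]
The set $I_0\subseteq M$ indexes the true null hypotheses, and the FWER is the probability that at least one of them is rejected. Fix $\alpha\in(0,1)$. A procedure \emph{controls the FWER} if $\mathrm{FWER}\le\alpha$ for every $I_0$ and every joint distribution such that $\Pr(P_i\le x)\le x$ for all $i\in I_0$ and $x\in(0,1)$.

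\subsection{The two procedures}

Take an ordering $i_1,\ldots,i_m$ of $M$, which may depend on the data. We call $I_k=\{i_k,\ldots,i_m\}$ the \emph{remaining set} at step $k$. For $k=1,\ldots,m$ in turn, reject $H_{i_k}$ and continue if
\begin{equation}\label{rule}
\tilde P_{i_k}\le\frac{\alpha}{w(I_k)}.
\end{equation}
At the first failure of \eqref{rule}, stop and retain all hypotheses indexed by $I_k$.

\begin{procedure}[WHP; \citealp{holm1979}]
Apply \eqref{rule} with $\tilde P_{i_1}\le\cdots\le\tilde P_{i_m}$.
\end{procedure}

\begin{procedure}[WAP; \citealp{bh1997}]
Apply \eqref{rule} with $P_{i_1}\le\cdots\le P_{i_m}$.
\end{procedure}

These are Procedures~2.1 and~2.2 of \citet{li2026}, with the inequality in the latter divided by the weight of the hypothesis being tested. Each procedure may break ties by any measurable rule.

\section{Power comparison}\label{power}

\subsection{Dominance of WHP}

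\begin{theorem}[\citealp{li2026}, Theorem~3.1]\label{main}
For all positive weights and all values of $P_1,\ldots,P_m$, WHP rejects every hypothesis that WAP rejects. In particular, its power is at least that of WAP under every joint distribution.
\end{theorem}

\begin{proof}
Let $A$ index the hypotheses that WHP retains; we may assume $A\ne\varnothing$. WHP stopped because the smallest weighted $p$-value in $A$ exceeded $\alpha/w(A)$. Hence
\begin{equation}\label{key}
\tilde P_i>\frac{\alpha}{w(A)}\ge\frac{\alpha}{w(I)}
\qquad\text{whenever } i\in A\subseteq I.
\end{equation}
If WAP reaches a member of $A$, then on the first such occasion its remaining set $I$ still contains $A$, and by \eqref{key} it stops. So WAP rejects no hypothesis indexed by $A$.
\end{proof}

\begin{remark}\label{anyorder}
The proof does not use the ordering of WAP. Thus WHP dominates rule \eqref{rule} under every ordering, including one chosen after seeing the data. In particular, its decisions do not depend on how ties are broken. The proof is also valid for every real $\alpha\ge0$.
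\end{remark}

\begin{remark}\label{valid}
For completeness, we recall Holm's use of the same device. Suppose $I_0\neq\varnothing$. By the union bound, \eqref{key} holds with $I_0$ in place of $A$ except on an event of probability at most $\sum_{i\in I_0}\alpha w_i/w(I_0)=\alpha$. Outside that event, rule \eqref{rule} stops at or before the first true null. Both procedures therefore control the FWER.
\end{remark}

\subsection{An illustrative example}

The inclusion in Theorem~\ref{main} can be strict already for two hypotheses.

\begin{example}\label{ex1}
Let $\alpha=0.05$, $(w_1,w_2)=(1,4)$ and $(P_1,P_2)=(0.02,0.03)$, so that $(\tilde P_1,\tilde P_2)=(0.02,0.0075)$. WAP begins with $H_1$ and stops at once, since $0.02>\alpha/5$. WHP begins with $H_2$ and rejects both hypotheses, since $0.0075\le\alpha/5$ and $0.02\le\alpha$.
\end{example}

\section{Adjusted $p$-values}\label{adjs}

Neither ordering depends on $\alpha$. By \eqref{rule}, the smallest level $\alpha\ge0$ at which $H_{i_k}$ is rejected is therefore
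\begin{equation}\label{adj}
Q_{i_k}=\max_{1\le j\le k}\,w(I_j)\,\tilde P_{i_j},
\end{equation}
and the adjusted $p$-value of $H_i$ is $\min\{Q_i,1\}$. The comparison of these values needs no separate study of the two rankings.

\begin{proposition}[\citealp{li2026}, Proposition~5.1]\label{adjprop}
No hypothesis has a larger adjusted $p$-value under WHP than under WAP.
\end{proposition}

In Example~\ref{ex1}, both adjusted $p$-values equal $0.0375$ under WHP and $0.1$ under WAP.

\section{Optimality of the critical values}\label{optimality}

We now keep the ordering of each procedure and vary its critical values. Let $c$ be a family of numbers $c_i(I)\ge0$, one for each $i\in I\subseteq M$. Define $\mathrm{WHP}(c)$ and $\mathrm{WAP}(c)$ by replacing \eqref{rule} with
\[
P_{i_k}\le c_{i_k}(I_k).
\]
The original procedures have $c_i(I)=\alpha w_i/w(I)$.

\begin{definition}[Enlargement]
The family $c$ is an \emph{enlargement} if $c_i(I)\ge\alpha w_i/w(I)$ for all $i\in I\subseteq M$, with strict inequality for at least one pair $(i,I)$.
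\end{definition}

This includes raising the critical value at a given step. It also includes raising it for only one hypothesis and one remaining set. All the results of this section follow from the next formula.

\begin{proposition}\label{circle}
For each nonempty $I\subseteq M$, there is a joint distribution with $I_0=I$ and exactly uniform true null $p$-values under which, for every $c$, both $\mathrm{WHP}(c)$ and $\mathrm{WAP}(c)$ have
\begin{equation}\label{formula}
\mathrm{FWER}=\sum_{i\in I}\min\Big\{c_i(I),\,\frac{w_i}{w(I)}\Big\}.
\end{equation}
\end{proposition}

\subsection{Optimality of WHP}

\begin{theorem}[\citealp{li2026}, Theorem~6.1]\label{optwhp}
For every nonempty $I_0$, WHP attains $\mathrm{FWER}=\alpha$ under some joint distribution. If $c$ is an enlargement, then $\mathrm{WHP}(c)$ does not control the FWER.
\end{theorem}

Next consider any step-down procedure that orders by weighted $p$-values and replaces \eqref{rule} with $\tilde P_{i_k}\le t(I_k)$, for some thresholds $t(I)\ge0$. A fixed sequence of critical values $\alpha_1\le\cdots\le\alpha_m$ is the special case $t(I)=\alpha_{m-|I|+1}$.

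\begin{proposition}[cf.\ \citealp{li2026}, Proposition~6.1]\label{dominate}
If such a procedure controls the FWER, then WHP rejects every hypothesis that it rejects.
\end{proposition}

\subsection{Optimality of WAP}

\citet[Proposition~6.2]{li2026} obtained the following conclusion under the assumption $\min_iw_i/\max_iw_i\ge\alpha$.

\begin{proposition}\label{optwap}
Let the positive weights be arbitrary. For every nonempty $I_0$, WAP attains $\mathrm{FWER}=\alpha$ under some joint distribution. If $c$ is an enlargement, then $\mathrm{WAP}(c)$ does not control the FWER.
\end{proposition}

\begin{remark}
Li and Guo describe the optimality of WAP as conditional on the weights. Proposition~\ref{optwap} shows that their sufficient condition is not necessary. This is consistent with Theorem~\ref{main}, because WHP improves on WAP by changing the order of testing while keeping the same family $c$.
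\end{remark}

\section{Conclusion}\label{concl}

WHP always tests the smallest remaining weighted $p$-value. When that test fails, every other remaining hypothesis would fail it too, and a larger remaining set only lowers the threshold. This observation proves the dominance theorem without closed testing, induction, or a comparison of ranks. For optimality, one distribution on a circle serves both procedures and all weights. \textit{Neither procedure has room for a larger critical value, and the advantage of WHP comes entirely from its ordering.}

\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{adjprop}}

Let $Q_i^{\mathrm{WHP}}$ and $Q_i^{\mathrm{WAP}}$ be the values \eqref{adj} for the two orderings. At level $Q_i^{\mathrm{WAP}}$, WAP rejects $H_i$. By Theorem~\ref{main} and Remark~\ref{anyorder}, so does WHP. Hence $Q_i^{\mathrm{WHP}}\le Q_i^{\mathrm{WAP}}$, and truncation at $1$ preserves this inequality. \hfill$\square$

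\subsection{Proof of Proposition \ref{circle}}

Cut a circle of circumference $1$ into consecutive arcs $[a_i,a_i+v_i)$ of lengths $v_i=w_i/w(I)$, $i\in I$. Let $U$ be a uniform point on the circle, and set
\[
P_i=(U-a_i)\bmod 1\quad(i\in I),\qquad P_i=0\quad(i\notin I).
\]
For $i\in I$, the value $P_i$ is the forward distance from $a_i$ to $U$, so it is uniform on $[0,1)$.

With probability one, $U$ lies in the interior of an arc, say arc $i$, and then $0<P_i<v_i$. For any other $j\in I$, the forward path from $a_j$ to $U$ covers all of arc $j$ and ends with the segment from $a_i$ to $U$. Thus $P_j\ge v_j+P_i$, which gives both
\[
P_j>P_i\qquad\text{and}\qquad \tilde P_j>\frac{1}{w(I)}>\tilde P_i .
\]
Each procedure therefore rejects the false nulls first, their $p$-values being zero, and then tests $H_i$ with remaining set $I$. It makes a false rejection if $P_i\le c_i(I)$, and otherwise stops without one. The points of arc $i$ with $P_i\le c_i(I)$ form a segment of length $\min\{c_i(I),v_i\}$. Summing over the arcs gives \eqref{formula}. \hfill$\square$

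\subsection{Proof of Theorem \ref{optwhp} and Proposition \ref{optwap}}

For the original critical values, the $i$th term of \eqref{formula} is $\alpha w_i/w(I)$, so the sum is $\alpha$. Given an enlargement, choose $I$ such that $c_i(I)>\alpha w_i/w(I)$ for some $i\in I$. No term of \eqref{formula} decreases, and the $i$th term strictly increases because $\alpha<1$. Hence $\mathrm{FWER}>\alpha$ for both procedures. \hfill$\square$

\subsection{Proof of Proposition \ref{dominate}}

The procedure is $\mathrm{WHP}(c)$ with $c_i(I)=w_i\,t(I)$. By \eqref{formula}, FWER control requires $\min\{w(I)\,t(I),1\}\le\alpha$ for every nonempty $I$. Since $\alpha<1$, this gives $t(I)\le\alpha/w(I)$. By Remark~\ref{anyorder}, we may let WHP break ties as the given procedure does. Every comparison that the given procedure passes is then passed by WHP. \hfill$\square$

\end{document}
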